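# Closed-Loop Contraction of Transformer-Actor-Critic MPC: A Short Proof by Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Marino, Modugno and Cognetti (2026) give a small-gain condition for practical contraction of a plant under Model Predictive Control (MPC) whose cost is generated by a Transformer. We give a short, self-contained proof on a convex invariant operating region where the optimizer is smooth. We interpolate the data of two trajectories once, differentiate, and run one induction. This recovers their condition and their residual radius. It also shows that the offset caused by the receding horizon can be deleted whenever the radius is smaller than the a priori bound on the diameter of the state space. One constant needs correcting. The proof accepts any valid Lipschitz constant for Layer Normalization, but the published value is not always valid, and an explicit example shows that the quantitative conclusion can then fail. We supply a value that is always valid.

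**Keywords:** Model predictive control, contraction theory, small-gain condition, Transformers

## 1. Introduction

Actor-Critic MPC lets a neural network choose the cost of an online optimizer (Romero et al., 2024), and differentiable solvers allow the two to be trained together (Amos et al., 2018). The network reacts to the states that the optimizer produces, so stability of each part does not imply stability of the loop. Contraction theory addresses such questions by studying infinitesimal displacements between trajectories (Lohmiller and Slotine, 1998; Forni and Sepulchre, 2014).

The closest earlier work is Marino, Modugno and Cognetti (2026), abbreviated MMC. Their main result, Theorem 2, states that the loop with a Transformer actor is practically exponentially contractive if

$$(1-\rho)(1-\mathcal A_\delta)>\gamma_z\gamma_x. \tag{1}$$

Here $\rho<1$ and $\mathcal A_\delta<1$ are the rates of the two subsystems, and $\gamma_z,\gamma_x$ are the coupling gains. Their proof, the only one we know of, compares two Riccati recursions and develops a perturbation bound for the Riccati metric. It then chooses minimizing geodesics at every step, estimates their lengths, and invokes a robust contraction lemma and a nonlinear small-gain theorem.

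This paper makes two contributions. First, we replace that chain with one induction, under convexity, invariance and smoothness assumptions that we state explicitly. The main observation concerns the change of metric between consecutive steps. If the change is small compared with the small-gain margin, it can be absorbed into the contraction rate. If it is not, the claimed radius already covers the whole state space. Neither case requires a geodesic, and no stability theorem is quoted. From MMC we keep two one-step calculations, which we prove in full.

Second, we correct the LayerNorm constant inside $\mathcal A_\delta$. Whenever the published value is a Lipschitz constant, our theorem has exactly the condition and radius of MMC. Without that proviso the quantitative statement is false, as Section 6 shows.

The tools are classical. Transporting a path of initial conditions is the standard elementary route to contraction theorems (Pham, 2007; Sontag, 2010), and Tran et al. (2016) treat contraction in discrete time. The induction is a comparison argument of discrete Halanay type (Liz et al., 2003).

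## 2. Preliminaries and Problem Formulation

We write $\|\xi\|_M^2=\xi^\top M\xi$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Tokens are rows, so each token is measured in $\ell_1$. The prefix $\delta$ denotes the difference between two trajectories, and the norm of a signal is its supremum over time.

For a fixed reference $x^d$, the closed loop of MMC is

$$
\begin{aligned}
p_k&=\Gamma\big((x^d,\,x+n)_{k-L:k}\big), & z_{k+1}&=\mathcal N(z_k,p_k),\\
Y_k&=\Psi(z_{k+1}), & x_{k+1}&=F(x_k,Y_k)+d_k .
\end{aligned}\tag{2}
$$

The plant state is $x_k\in\mathbb R^{n_x}$, the Transformer block $\mathcal N$ acts on $z_k,p_k\in\mathbb R^{L\times D}$, and $d_k,n_k$ are the disturbance and the sensor noise. State-dependent disturbances are represented by their realized values. The networks $\Gamma$ and $\Psi$ have Lipschitz constants $L_\Gamma$ and $L_\Psi$ in $\|\cdot\|_\infty$.

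The controlled plant is $F(x,Y)=\Phi(x,u^*(x,Y))$. For $Y=(Q_i,P_i)_{i=0}^T$ with $Q_i=\operatorname{blockdiag}(Q_{x,i},Q_{u,i})$, the control $u^*$ is the first input of the solution of

$$
\min\ \sum_{i=0}^T\big(\omega_i^\top Q_i\omega_i+P_i^\top\omega_i\big),\qquad
\omega_i=(\hat x_i,\hat u_i),\quad \hat x_0=x,\quad \hat x_{i+1}=\Phi(\hat x_i,\hat u_i). \tag{3}
$$

As in the analysis of MMC, inequality constraints are inactive and noise enters through the network. The *data* of a trajectory are $x_{-L},\dots,x_0$, $z_0$, and the signals $d,n$.

**Assumption 1 (Operating region).** The sets $\mathcal X\subseteq\{\|x\|_\infty\le\tilde X\}$ and $\mathcal Z\subseteq\{\|z\|_\infty\le\bar z\}$ are compact and convex. The signals $d,n$ take values in fixed bounded convex sets. Every trajectory with initial states in $\mathcal X$ and $\mathcal Z$ stays in these sets and satisfies $\|p_k\|_\infty\le1$.

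MMC assume that the states remain bounded and normalize $\bar z=1$. They do not list convexity, but they integrate along curves that must stay in the operating region, and their length estimate is that of a straight segment. Assumption 1 makes this setting precise.

Sections 3 and 4 give one estimate for each subsystem, and Section 5 combines them. All proofs are in the Appendix.

## 3. Contraction of One MPC Step

Let $A_i,B_i$ be the Jacobians of $\Phi$ along the solution of (3), and let $2\mathcal H_i$ be the stage blocks of the Lagrangian Hessian.

**Assumption 2 (Regular optimizer).** The map $\Phi$ is $C^2$, and the solution of (3) is a $C^1$ function of $(x,Y)$ near $\mathcal X\times\Psi(\mathcal Z)$. The blocks satisfy $\mathcal H_i\succeq\mu I$ with $\mu>0$. The linearization at the terminal target $-\frac12Q_T^{-1}P_T$ is uniformly stabilizable.

This is the part of MMC's Assumption 2 that we need, together with the differentiability that they draw from it. Our $\mu$ is their $\mu_2$.

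We use their metric. Let $M_T\succ0$ solve the discrete algebraic Riccati equation at the terminal target with weights $Q_{x,T},Q_{u,T}$. For $i<T$, set

$$
\begin{aligned}
S_i&=\mathcal H_{uu,i}+B_i^\top M_{i+1}B_i, \qquad
K_i=S_i^{-1}(\mathcal H_{ux,i}+B_i^\top M_{i+1}A_i),\\
M_i&=\mathcal H_{xx,i}+A_i^\top M_{i+1}A_i-K_i^\top S_iK_i .
\end{aligned}\tag{4}
$$

These matrices depend on $(x,Y)$, and we write $M_{i|k}=M_i(x_k,Y_k)$. Let $\bar m$ satisfy $M_0,M_1\preceq\bar mI$ on $\mathcal X\times\Psi(\mathcal Z)$. The terminal mismatch $\varepsilon_T$, the parameter sensitivity $\mathcal S_Y$ and the metric shift $\Delta$ are any constants such that, along all trajectories and for all $\xi,\zeta$,

$$
\|(\nabla_xu^*+K_0)\xi\|_{S_0}^2\le\varepsilon_T\|\xi\|_2^2,\qquad
\|\nabla_YF\,\zeta\|_{M_1}\le\mathcal S_Y\|\zeta\|_\infty,\qquad
\|M_{0|k+1}-M_{1|k}\|_2\le\Delta. \tag{5}
$$

These are MMC's constants $\varepsilon_T$, $\mathcal S_Y$ and $\Delta\bar M$. Their rate $\rho_{\rm mpc}$ is

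$$\rho=\sqrt{1-(\mu-\varepsilon_T)/\bar m}.$$

**Lemma 1 (MPC step).** *Under Assumption 2, $M_0\succeq\mu I$. If $\rho<1$, then $\|\nabla_xF\,\xi\|_{M_1}\le\rho\|\xi\|_{M_0}$ for all $\xi$ along every trajectory.*

**Remark 1.** The inequality $\rho<1$ is a hypothesis of the main theorem, both here and in MMC. It holds for long horizons if $\mu$ and $\bar m$ are independent of $T$ and $M_i\preceq\bar mI$ for all $i$. Indeed, one may then take $\varepsilon_T=(\bar m^2/\mu)(1-\mu/\bar m)^T$. Appendix A.5 proves this, although the main proof does not use it.

## 4. Transformer Incremental Gain

The Transformer block is

$$
\mathcal N(z,p)=\alpha_2y+f(y),\qquad y=g\big(\alpha_1z+\operatorname{Att}(z,p)\big),\qquad \alpha_1,\alpha_2\in(0,1).
$$

The token-wise MLP $f$ has weight matrices $W_i$ and $1$-Lipschitz activations. LayerNorm sends a token $v$ with standard deviation $\sigma$ to

$$g(v)=c\odot\frac{v-\operatorname{mean}(v)}{\sqrt{\sigma^2+\epsilon}}+\beta .$$

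Attention concatenates the heads

$$
\operatorname{softmax}\!\Big(zW_Q^{(h)}\big(pW_K^{(h)}\big)^\top\big/\sqrt{D_h}\Big)\,pW_V^{(h)},\qquad h=1,\dots,H,
$$

and multiplies the result on the right by $W_O$.

**Assumption 3 (LayerNorm constant).** The number $L_g$ is an $\ell_1$ Lipschitz constant of $g$ on the tokens that it receives in (2).

This places no restriction on the network, since Section 6 gives a value that always works. Following MMC, define

$$
\begin{aligned}
\mathcal L_z&=\|W_O\|_\infty\sum_h\frac{L}{2\sqrt{D_h}}\|W_V^{(h)}\|_\infty\|W_Q^{(h)}\|_\infty\|W_K^{(h)}\|_\infty,\\
\mathcal L_p&=\|W_O\|_\infty\sum_h\|W_V^{(h)}\|_\infty+\bar z\,\mathcal L_z,\\
G&=\Big(\alpha_2+\prod_i\|W_i\|_\infty\Big)L_g,\qquad
\mathcal A_\delta=G(\alpha_1+\mathcal L_z),\qquad \mathcal B_\delta=G\mathcal L_p .
\end{aligned}
$$

**Lemma 2 (Transformer step).** *Under Assumptions 1 and 3, any two trajectories satisfy*

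$$\|\delta z_{k+1}\|_\infty\le\mathcal A_\delta\|\delta z_k\|_\infty+\mathcal B_\delta\|\delta p_k\|_\infty .$$

## 5. Stability of the Interconnection

The metric depends on $Y$, which differs between trajectories, so we carry $Y$ along when measuring length. Let $\mathcal Y_k$ be the set of parameters attainable at step $k$. Define

$$\operatorname{dist}_k=\inf\int_0^1\|\dot x(s)\|_{M_0(x(s),Y(s))}\,ds,$$

where the infimum is over Lipschitz curves in $\mathcal X\times\mathcal Y_k$ from $(x_k^1,Y_k^1)$ to $(x_k^2,Y_k^2)$. When $M_{0|k}$ depends only on $x$ and $k$, as in MMC's notation, this is their geodesic distance. In general,

$$\sqrt\mu\,\|\delta x_k\|_2\le\operatorname{dist}_k\le\sqrt{\bar m}\,\|\delta x_k\|_2\le R,\qquad R=2\tilde X\sqrt{n_x\bar m}. \tag{6}$$

For the upper bound, move $x$ along a segment and $Y$ along any Lipschitz curve in $\mathcal Y_k$, such as the one built in Appendix A.1. Freezing $Y$ instead gives a distance that also obeys (6), so the two conventions differ by at most the factor $\sqrt{\bar m/\mu}$.

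The coupling gains and perturbation levels are

$$
\gamma_z=\mathcal S_YL_\Psi,\qquad \gamma_x=\frac{\mathcal B_\delta L_\Gamma}{\sqrt\mu},\qquad
w_d=\sqrt{n_x\bar m}\,\|\delta d\|_\infty,\qquad w_n=\mathcal B_\delta L_\Gamma\|\delta n\|_\infty .
$$

For $\mathcal A_\delta<1$, put

$$
q=\rho+\frac{\gamma_z\gamma_x}{1-\mathcal A_\delta},\qquad
w=w_d+\frac{\gamma_zw_n}{1-\mathcal A_\delta},\qquad
\theta=\sqrt{\Delta/\mu}.
$$

Condition (1) says that $q<1$. The initial separation is $e_0=\sqrt{\bar m}\max_{-L\le j\le0}\|\delta x_j\|_2+\|\delta z_0\|_\infty$.

**Theorem 1 (Closed-loop contraction).** *Suppose that Assumptions 1–3 hold, that $\rho<1$ and $\mathcal A_\delta<1$, and that (1) holds. There are $C\ge1$ and $\lambda\in(0,1)$ such that any two trajectories of (2) satisfy, for all $k\ge0$,*

$$
\operatorname{dist}_k\le C\lambda^ke_0+r,\qquad
\|\delta z_k\|_\infty\le C\lambda^ke_0+r_z,\qquad r_z=\frac{\gamma_xr+w_n}{1-\mathcal A_\delta}, \tag{7}
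$$

*with each of the following radii:*

1. *$r=\dfrac{w+\theta R}{1-q}$, whatever the size of the metric shift;*
2. *$r=\dfrac{w}{1-q-\theta}$, provided that $\theta<1-q$.*

Part 1 is Theorem 2 of MMC with its radius written out. Their offset $\bar d_{\rm shift}$ equals $\theta R$, so the radius is

$$r=\frac{(1-\mathcal A_\delta)(w_d+\bar d_{\rm shift})+\gamma_zw_n}{(1-\rho)(1-\mathcal A_\delta)-\gamma_z\gamma_x}.$$

This is the value obtained by solving the two gain inequalities in their proof.

Part 2 is exponential incremental input-to-state stability with no offset. In particular, trajectories with the same disturbance and noise converge to each other. The proof shows that Part 2 applies, with a radius at least as good, whenever the radius of Part 1 is below the trivial bound $R$.

## 6. The LayerNorm Constant

Let $\sigma_{\min}\ge0$ be a lower bound on the standard deviation of the tokens entering $g$. In place of $L_g$, MMC use

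$$L_g^{\rm MMC}=\frac{2(1-1/D)\|c\|_\infty}{\sqrt{\sigma_{\min}^2+\epsilon}} .$$

This accounts for subtracting the mean, but it omits the derivative of $\sigma$. That derivative contributes a known rank-one term to the Jacobian (Xiong et al., 2020; Kim et al., 2021).

**Proposition 1.**

1. *Assumption 3 always holds with*
$$L_g=\frac{(1+\sqrt D)\,\|c\|_\infty}{2\sqrt{\sigma_{\min}^2+\epsilon}} .$$
2. *There is a loop with $D=128$ and $\rho=\Delta=0$ that satisfies Assumptions 1 and 2 and has two distinct equilibria when $d=n=0$. Its constants computed from $L_g^{\rm MMC}$ nevertheless satisfy $\mathcal A_\delta<1$ and (1).*

The two equilibria have $r=0$, so (7) fails for them. The same example contradicts the incremental stability asserted in MMC's Theorem 1, at the token dimension of their experiments. Thus $L_g^{\rm MMC}$ cannot be used unconditionally. If practical contraction is read as requiring only some finite radius, it follows from boundedness alone, whichever constant is used.

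## 7. Conclusion

On a convex invariant region with a smooth optimizer, the small-gain theorem for Transformer-Actor-Critic MPC follows from two one-step estimates and one induction. The metric shift either becomes a loss of rate or makes the bound on the plant state trivial. Certificates computed from the network weights need a valid LayerNorm constant, such as that of Proposition 1.

## Appendix

Sections A.1–A.3 contain the entire proof of the main theorem.

### A.1 Proof of Theorem 1

**Interpolation.** Join the data of the two trajectories by a segment parametrized by $s\in[0,1]$. By Assumption 1, every $s$ gives a trajectory of (2) in the operating region. Each of $x_k(s),z_k(s),p_k(s),Y_k(s)$ is a finite composition of locally Lipschitz maps, and hence is Lipschitz in $s$. All of them are therefore differentiable at almost every $s$. Fix such an $s$ and put

$$a_k=\|\dot x_k\|_{M_{0|k}},\qquad b_k=\|\dot z_k\|_\infty,$$

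with the convention $M_{0|k}=\mu I$ for $k<0$. By Lemma 1, $\|\dot x_k\|_\infty\le\|\dot x_k\|_2\le a_k/\sqrt\mu$. Applying Lemma 2 and the Lipschitz bound for $\Gamma$ to difference quotients gives

$$b_{k+1}\le\mathcal A_\delta b_k+\gamma_x\max_{0\le\tau\le L}a_{k-\tau}+w_n. \tag{8}$$

For the plant, $\dot x_{k+1}=\nabla_xF\,\dot x_k+\nabla_YF\,\dot Y_k+\dot d_k$ and $\|\dot Y_k\|_\infty\le L_\Psi b_{k+1}$. Lemma 1 and (5) give $\|\dot x_{k+1}\|_{M_{1|k}}\le\rho a_k+\gamma_zb_{k+1}+w_d$. Changing the metric from $M_{1|k}$ to $M_{0|k+1}$ adds at most $\sqrt\Delta\,\|\dot x_{k+1}\|_2\le\theta a_{k+1}$. Hence

$$(1-\theta)a_{k+1}\le\rho a_k+\gamma_zb_{k+1}+w_d. \tag{9}$$

**Part 2.** Let $q<1-\theta$ and $r=w/(1-q-\theta)$. The definitions of $r$ and $r_z$ say that

$$\mathcal A_\delta r_z+\gamma_xr+w_n=r_z,\qquad \rho r+\gamma_zr_z+w_d=qr+w=(1-\theta)r .$$

Choose $\kappa>\gamma_x/(1-\mathcal A_\delta)$ with $\rho+\gamma_z\kappa<1-\theta$. The inequalities

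$$\mathcal A_\delta\kappa+\gamma_x\lambda^{-L}\le\lambda\kappa,\qquad \rho+\gamma_z\kappa\lambda\le\lambda(1-\theta)$$

are strict at $\lambda=1$, so they hold for some $\lambda\in(0,1)$. With $e=\max(1,1/\kappa)\,e_0$, we claim that

$$a_k\le e\lambda^k+r\quad(k\ge-L),\qquad b_k\le\kappa e\lambda^k+r_z\quad(k\ge0).$$

The definition of $e_0$ gives the claim up to time $0$. If it holds up to time $k$, then (8) and (9) give, in turn,

$$
\begin{aligned}
b_{k+1}&\le(\mathcal A_\delta\kappa+\gamma_x\lambda^{-L})\,e\lambda^k+r_z\le\kappa e\lambda^{k+1}+r_z,\\
(1-\theta)a_{k+1}&\le(\rho+\gamma_z\kappa\lambda)\,e\lambda^k+(1-\theta)r\le(1-\theta)\big(e\lambda^{k+1}+r\big).
\end{aligned}
$$

This proves the claim. Since $\operatorname{dist}_k\le\int_0^1a_k\,ds$ and $\|\delta z_k\|_\infty\le\int_0^1b_k\,ds$, we obtain (7) with $C=\max(\kappa,1/\kappa)$.

**Part 1.** Now let $(1-q)r=w+\theta R$.

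If $r<R$, then $\theta R\le(1-q)r<(1-q)R$, so $\theta<1-q$. Moreover, $(1-q-\theta)r=w+\theta(R-r)\ge w$. Thus Part 2 applies and its radius is at most $r$.

If $r\ge R$, then $\operatorname{dist}_k\le r$ by (6). Also $\sqrt\mu\,\|\delta x_j\|_\infty\le R\le r$ for all $j\ge-L$. Lemma 2 gives $\|\delta z_{k+1}\|_\infty\le\mathcal A_\delta\|\delta z_k\|_\infty+\gamma_xr+w_n$, and therefore $\|\delta z_k\|_\infty\le\mathcal A_\delta^ke_0+r_z$.

In both cases the prefactor and rate are independent of the trajectories. Taking the larger of each completes the proof. ∎

### A.2 Proof of Lemma 1

Expanding with (4) gives, for all $\xi,v$ and $i<T$,

$$\|(\xi,v)\|_{\mathcal H_i}^2+\|A_i\xi+B_iv\|_{M_{i+1}}^2=\|\xi\|_{M_i}^2+\|v+K_i\xi\|_{S_i}^2. \tag{10}$$

If $M_{i+1}\succeq0$, then $S_i\succ0$, and the choice $v=-K_i\xi$ shows that $M_i\succeq\mu I$. Backward induction from $M_T$ proves the first assertion.

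Now take $i=0$ and $v=\nabla_xu^*\,\xi$, so that $A_0\xi+B_0v=\nabla_xF\,\xi$. Since $\rho<1$ means $\varepsilon_T<\mu$, equations (5) and (10) yield

$$\|\nabla_xF\,\xi\|_{M_1}^2\le\|\xi\|_{M_0}^2-(\mu-\varepsilon_T)\|\xi\|_2^2\le\rho^2\|\xi\|_{M_0}^2 .\qquad∎$$

### A.3 Proof of Lemma 2

All norms here are $\|\cdot\|_\infty$. A matrix $X$ with $L$ rows satisfies $\|X^\top\|\le L\|X\|$. Since $\|p\|\le1$ and $\|z\|\le\bar z$, the scores $E=zW_Q(pW_K)^\top/\sqrt{D_h}$ of one head obey

$$\|\delta E\|\le\frac{L}{\sqrt{D_h}}\|W_Q\|\|W_K\|\big(\|\delta z\|+\bar z\|\delta p\|\big).$$

The softmax Jacobian $\operatorname{diag}(\pi)-\pi\pi^\top$ is symmetric, with absolute row sums $2\pi_j(1-\pi_j)\le\frac12$. Also $\|\operatorname{softmax}E\|=1$. The head therefore changes by at most $\|W_V\|\big(\frac12\|\delta E\|+\|\delta p\|\big)$.

Summing over heads and multiplying by $\|W_O\|$ gives $\|\delta\operatorname{Att}\|\le\mathcal L_z\|\delta z\|+\mathcal L_p\|\delta p\|$. Finally, $\mathcal N$ applies the $G$-Lipschitz map $(\alpha_2\,\mathrm{id}+f)\circ g$ to $\alpha_1z+\operatorname{Att}(z,p)$. ∎

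### A.4 Proof of Proposition 1

**Part 1.** Replace $\sigma$ by $\hat\sigma=\max(\sigma,\sigma_{\min})$ in $g$. This does not change $g$ on the tokens that it receives. Let $\Pi=I-\mathbf 1\mathbf 1^\top/D$ and $\bar v=v\Pi$, so that $\|\bar v\|_2^2=D\sigma^2$.

Any segment splits into finitely many pieces on which $\sigma\le\sigma_{\min}$ or $\sigma\ge\sigma_{\min}$. On these pieces the derivative of the modified map is $\dot v\,J\operatorname{diag}(c)/\sqrt{\hat\sigma^2+\epsilon}$, where respectively

$$J=\Pi\qquad\text{or}\qquad J=\Pi-\frac{\bar v^\top\bar v}{D(\sigma^2+\epsilon)} .$$

In both cases $0\preceq J\preceq I$. Hence $\|2J-I\|_\infty\le\sqrt D\,\|2J-I\|_2\le\sqrt D$, and $\|J\|_\infty\le(1+\sqrt D)/2$. Integration along the segment proves the bound.

**Part 2.** In $\mathbb R^{128}$, take the orthogonal mean-zero rows

$$\varphi=(8,-8,0,\dots,0),\qquad \psi=(0,0,1,-1,\dots,1,-1).$$

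Let $\eta=1/200$, and let $z(t)$ have all rows equal to $\eta(t\varphi+\psi)$. The segment $\mathcal Z=\{z(t):0\le t\le10/3\}$ lies in the unit ball, since $\|z(t)\|_\infty=\eta(16t+126)$. Choose

$$
W_O=0,\quad \alpha_1=\tfrac12,\quad\alpha_2=\tfrac1{20},\quad c=\tfrac{80}{189}\eta\mathbf 1,\quad\beta=0,\quad
\epsilon=\tfrac1{64}\alpha_1^2\eta^2,\quad\sigma_{\min}^2=\tfrac{63}{64}\alpha_1^2\eta^2 .
$$

Each row of $\alpha_1z(t)$ has variance $\alpha_1^2\eta^2(t^2+63/64)\ge\sigma_{\min}^2$. LayerNorm maps it to

$$\frac{80\eta}{189}\cdot\frac{t\varphi+\psi}{\sqrt{1+t^2}} .$$

Let $W=-\psi^\top\varphi/16$. Then $\|W\|_\infty=1$, $\varphi W=0$ and $\psi W=-\frac{63}{8}\varphi$. Take the one-layer network

$$f(y)=\operatorname{clip}_{[-1,1]}\Big(y(W-\alpha_2I)+\eta\big(\tfrac{10}3\varphi+\psi\big)\Big).$$

Its activation is bounded and $1$-Lipschitz, and it acts as the identity on the values that occur. Substitution gives

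$$\mathcal N(z(t),p)=z(t^+),\qquad t^+=\frac{10}{3}\Big(1-\frac1{\sqrt{1+t^2}}\Big).$$

Thus $\mathcal Z$ is invariant, and both $t=0$ and $t=4/3$ are fixed points. The constants computed from $L_g^{\rm MMC}$ are nevertheless

$$\mathcal A_\delta\le(1+2\alpha_2)\cdot2\cdot\frac{80}{189}=\frac{176}{189}<1,\qquad \mathcal B_\delta=\gamma_x=0 .$$

To close the loop, take $\Gamma=0$ and the scalar plant $\Phi(x,u)=u$, with $\mathcal X=[-4,4]$, $|d_k|\le1/2$ and any $T\ge1$. Let $\Psi$ read off $t=25z_{1,1}$ and return $Q_i=I$ for all $i$, $P_0=(0,-4t)$, and $P_i=0$ for $i\ge1$. The first input minimizes $2u^2-4tu$, so $u^*=t$ and $\mathcal X$ is invariant.

Here $A_i=0$, $B_i=1$, $\mathcal H_i=I$, $K_i=0$ and $M_i=1$. We may therefore take $\mu=\bar m=1$ and $\varepsilon_T=\rho=\Delta=0$, and (1) holds. For $d=n=0$, both $(x,z)=(0,z(0))$ and $(4/3,z(4/3))$ are equilibria. ∎

### A.5 Proof of Remark 1

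We use the familiar tail-cost argument for receding-horizon control (cf. Grüne and Rantzer, 2008). Let $(\xi_i,v_i)_{i=0}^T$ be the derivative of the solution of (3) in the initial-state direction $\xi_0$. The differentiated KKT conditions say that this sequence minimizes the strictly convex cost $\sum_i\|(\xi_i,v_i)\|_{\mathcal H_i}^2$ subject to $\xi_{i+1}=A_i\xi_i+B_iv_i$.

Let $V_i$ be its cost from stage $i$ onward. Each tail is optimal. Compare it with the feedback $v_j=-K_j\xi_j$ for $j<T$ and $v_T=0$. Using (10), $\mathcal H_T=Q_T$ and $Q_{x,T}\preceq M_T$, we get $V_i\le\|\xi_i\|_{M_i}^2\le\bar m\|\xi_i\|_2^2$. Therefore

$$V_{i+1}\le V_i-\mu\|\xi_i\|_2^2\le(1-\mu/\bar m)V_i .$$

Summing (10) along the optimal sequence now gives

$$
\|v_0+K_0\xi_0\|_{S_0}^2\le V_0-\|\xi_0\|_{M_0}^2+\|\xi_T\|_{M_T}^2
\le\frac{\bar m}{\mu}V_T\le\frac{\bar m^2}{\mu}\Big(1-\frac\mu{\bar m}\Big)^T\|\xi_0\|_2^2 .
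$$

Since $v_0=\nabla_xu^*\,\xi_0$, this is the first inequality in (5) with the stated $\varepsilon_T$. ∎
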